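\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\Trel}{T_{\mathrm{rel}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Flip Dynamics for Sampling Colorings:\\ Aldous' Spectral Gap Identity at $2\Delta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact spectral gap of the fastest flip dynamics for sampling $k$-colorings of graphs of maximum degree $\Delta\le k/2$. The flip dynamics recolors a maximal two-colored component of size $j$ at a rate $P_j\in[0,1]$. Vigoda (1999), Chen et al.\ (2019), and Carlson and Vigoda (2025) tuned these parameters so that a coupling contracts. We ask how fast the chain is when every $P_j$ equals $1$. We prove that for $k\ge2\Delta$ its relaxation time is exactly $n$ on every $n$-vertex graph, just as if the graph had no edges. For every $\Delta<k<2\Delta$ there is a graph on which this fails.

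This is a special case of an extension of Aldous' spectral gap identity from the interchange process to colorings. Give each pair of colors an arbitrary flip rate. If $k\ge2\Delta$, then the dynamics has the same spectral gap as a single random walk on the colors. Some rates need far fewer colors: if only cyclically consecutive colors are interchanged, then $k\ge\Delta+7$ suffices. The proof joins the theorem of Caputo, Liggett, and Richthammer to a recent three-color inequality of Mizgerd, by means of a parity argument and a matrix inequality.
\end{abstract}

\section{Introduction}

Sampling a random proper coloring of a graph is a standard test of the Markov chain Monte Carlo method. Let $G=(V,E)$ have $n\ge1$ vertices and maximum degree at most $\Delta$. Let $\Omega$ be the set of its proper colorings with colors in $[k]=\{1,\dots,k\}$, and let $\pi$ be uniform on $\Omega$. We study the \emph{relaxation time} $\Trel$ of chains that are reversible for $\pi$. This is the reciprocal of the difference between the two largest eigenvalues of the transition matrix.

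The Glauber dynamics recolors one vertex at a time, and Jerrum~\cite{Jer} proved that it mixes rapidly when $k>2\Delta$. Vigoda~\cite{Vig} reached $k>(11/6)\Delta$ with the \emph{flip dynamics}, a variant of the Wang--Swendsen--Koteck\'y chain~\cite{WSK}. For $\sigma\in\Omega$ and a pair of colors $\alpha$, an \emph{$\alpha$-cluster} is a connected component of the subgraph induced by $\sigma^{-1}(\alpha)$. \emph{Flipping} a cluster $C$ exchanges its two colors and produces a proper coloring $\sigma^C$. Given parameters $P_j\in[0,1]$, a step from $\sigma$ is as follows:
\begin{itemize}
\item Pick a uniformly random pair $(v,c)\in V\times[k]$. If $c=\sigma(v)$, stay at $\sigma$.
\item Otherwise let $C$ be the $\{\sigma(v),c\}$-cluster containing $v$. Move to $\sigma^C$ with probability $P_{|C|}/|C|$, and stay at $\sigma$ with the remaining probability.
\end{itemize}
Each cluster $C$ is thus flipped with probability $P_{|C|}/(nk)$. Chen, Delcourt, Moitra, Perarnau, and Postle~\cite{CDMPP} adjusted the parameters to go slightly below $11/6$. Carlson and Vigoda~\cite{CV} obtained $O(n\log n)$ mixing for $k\ge1.809\Delta$ and $\Delta\ge125$, with a new metric and a setting that begins $P_1=1$, $P_2=0.324$, $P_3=0.154$.

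Spectral methods have since gone much further. After improvements by Li and Oveis Gharan~\cite{LO} and Yang~\cite{Yang}, Boban et al.~\cite{Bob} proved optimal mixing of the Glauber dynamics for $k\ge(1+\delta)\Delta$ and large $\Delta$. Mizgerd~\cite{Miz} proved polynomial mixing for all $k\ge\Delta+2$, and reports a concurrent proof by Shao and Shi. These results determine relaxation times at best up to a constant factor.

The flip probabilities in \cite{Vig,CDMPP,CV} were chosen for the sake of a coupling. Increasing any $P_j$ can only increase the spectral gap, so the fastest setting in this sense is $P_j=1$ for all $j$. We call it the \emph{uniform flip dynamics}, and we ask how fast it is. Under this setting the color of each vertex is a Markov chain by itself: it moves to each other color with probability $1/(nk)$, whatever the rest of the coloring is. Hence $\Trel\ge n$, with equality when $G$ has no edges. Our first result identifies exactly how many colors guarantee that the edges cost nothing.

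\begin{theorem}\label{thm:uniform}
Let $\Delta\ge2$ and $k\ge\Delta+1$. Consider the uniform flip dynamics on graphs of maximum degree at most $\Delta$.
\begin{enumerate}
\item If $k\ge2\Delta$, then $\Trel=n$ for every such graph.
\item If $k<2\Delta$, then $n\le\Trel\le\frac{nk}{2(k-\Delta)}$ for every such graph. There is a graph with $\Trel>n$, and there is one with $\Trel\ge\frac{nk}{2(k-\Delta+1)}$.
\end{enumerate}
\end{theorem}

No other setting of the parameters has the first property (Remark~\ref{rem:unique}). In functional form, the first part says that for $k\ge2\Delta$ and all $f:\Omega\to\R$,
\[
\Var_\pi(f)\le\frac1{2k}\,\E_\pi\sum_{C}\bigl(f(\sigma^C)-f(\sigma)\bigr)^2,
\]
where the sum is over the clusters of all color pairs. Equality holds for every additive function $\sum_v y_v(\sigma(v))$. On an edgeless graph this is the Efron--Stein inequality.

Theorem~\ref{thm:uniform} is one case of a more general identity. Give each pair of colors $\alpha$ a rate $w_\alpha\ge0$, and assume throughout that the pairs of positive rate form a connected graph on $[k]$. In continuous time, flip every $\alpha$-cluster at rate $w_\alpha$, and write $\gap(G,w)$ for the spectral gap. Each vertex of $G$ now performs the random walk on $[k]$ with rates $w$, and the edges of $G$ specify which walkers exclude each other. Let $\Lambda$ be the Laplacian of this walk, restricted to $\one^\perp\subseteq\R^k$. Its least eigenvalue $\lambda=\lambda(w)$ is the spectral gap of one walker.

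If $G$ is edgeless, the walkers are independent and $\gap(G,w)=\lambda$. If $G=K_k$, the chain is the interchange process. The equality $\gap(K_k,w)=\lambda$ is Aldous' spectral gap conjecture, proved by Caputo, Liggett, and Richthammer~\cite{CLR}; the case of equal rates is due to Diaconis and Shahshahani~\cite{DS}. We extend the identity to the graphs in between. For $\alpha=\{a,b\}$ put $s_\alpha=e_a+e_b-\frac2k\one$, where $e_1,\dots,e_k$ is the standard basis. For $0<\theta\le\lambda$ define
\begin{equation}\label{eq:rho}
\rho_\theta(w):=\max_{\alpha:\,w_\alpha>0}\frac{\theta\, s_\alpha^\top(2\Lambda-\theta I)^{-1}s_\alpha}{|s_\alpha|^2},
\qquad\text{so that}\qquad
\rho_\theta(w)\le\frac{\theta}{2\lambda-\theta}\le1 .
\end{equation}

\begin{theorem}\label{thm:aldous}
Let $\Delta\ge2$ and $k\ge\Delta+1$. For every graph $G$ of maximum degree at most $\Delta$ and all rates $w$,
\[
\min\Bigl\{1,\frac{2(k-\Delta)}{k}\Bigr\}\,\lambda(w)\le\gap(G,w)\le\lambda(w).
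\]
In particular, $\gap(G,w)=\lambda(w)$ for all $w$ when $k\ge2\Delta$. For given rates $w$, this equality holds as soon as $k\ge(1+\rho_\lambda(w))\Delta$.
\end{theorem}

Equal rates have $\rho_\lambda=1$, and by Theorem~\ref{thm:uniform} they are a worst case. For other rates the identity can persist almost down to $\Delta$ colors.

\begin{corollary}\label{cor:cycle}
Let $w_{\{a,b\}}=1$ if $a-b\equiv\pm1\pmod k$, and let all other rates be zero. If $\Delta\ge2$ and $k\ge\Delta+7$, then $\gap(G,w)=4\sin^2(\pi/k)$ for every graph $G$ of maximum degree at most $\Delta$.
\end{corollary}

Identities of Aldous type are known for several other particle systems, including binomial splitting~\cite{QS} and, in a range of parameters, the symmetric inclusion process~\cite{KS}. In those systems all pairs of particles interact in the same way, whereas here the interaction is given by an arbitrary graph. The closest work on colorings is that of Mizgerd~\cite{Miz}. He proves a lower bound of $(k-\Delta)/2$ on the gap of a chain that resamples two-colored trees, with equal rates on all color pairs. His three-color inequality and the theorem of~\cite{CLR} are the two results that we use without proof.

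\subsection{Proof Overview}

Flipping all $\alpha$-clusters at once transposes two colors globally. As a result, the Dirichlet form of our chain dominates that of the interchange process acting on the names of the colors. By~\cite{CLR}, this handles every function whose average over color permutations is zero.

It says nothing about \emph{symmetric} functions, which depend only on the partition into color classes. For these we use parity. In the Fourier expansion over the $\alpha$-clusters, a symmetric function has only terms of even degree, so each nonconstant term decays at least twice as fast as a term of degree one. With equal rates the two kinds of functions evolve separately. In that case this factor of two and Mizgerd's bound quickly give a gap of at least $\min\{k,2(k-\Delta)\}$, which explains the threshold $2\Delta$.

With general rates the dynamics does not commute with color permutations. The symmetric and nonsymmetric parts of a function can then cancel in the Dirichlet form, and at $k=2\Delta$ there is no slack to absorb a loss. We write the symmetric part as a sum of test functions $r_\alpha$, one for each color pair. The three-color inequality bounds their inner products. This reduces the problem to an eigenvalue problem of dimension $\binom k2$ in which $G$ no longer appears. We rewrite that problem as an equation for a symmetric matrix and estimate it in a weighted trace norm. The use of two-particle quantities and positivity in this last step is close in spirit to work of Kim, Quattropani, and Sau~\cite{KQS} on stochastic exchange models.

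Section~\ref{sec:prelim} fixes notation and states the two cited results. Section~\ref{sec:test} constructs the test functions, and Section~\ref{sec:analysis} proves the lower bounds on the gap. Section~\ref{sec:sharp} gives the examples with $k<2\Delta$.

\section{Preliminaries}\label{sec:prelim}

We work in a slightly more general setting, in which the vertices of one clique may have any degree. Fix a clique $K\subseteq V$, possibly empty, and assume
\begin{equation}\label{eq:setting}
\deg(v)\le\Delta\ \text{ for all }v\notin K,
\qquad
k\ge\max\{3,\,|K|,\,\Delta+1\}.
\end{equation}
Coloring $K$ first and continuing greedily shows that $\Omega\ne\emptyset$. Expectations, inner products, and norms of functions on $\Omega$ refer to $\pi$. Let $\PP$ be the set of two-element subsets of $[k]$.

\subsection{Spectral Gap}

The Laplacian of the dynamics is $L=\sum_{\alpha\in\PP}w_\alpha L_\alpha$, where
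\[
L_\alpha f(\sigma)=\sum_{\alpha\text{-clusters }C\text{ of }\sigma}\bigl(f(\sigma)-f(\sigma^C)\bigr).
\]
It is self-adjoint, and $\gap(G,w)$ is the minimum of $\ip f{Lf}/\Var(f)$ over nonconstant $f$. When $w\equiv1$ we have $\lambda=k$, and the uniform flip dynamics has transition matrix $I-L/(nk)$. Hence
\begin{equation}\label{eq:trel}
\Trel=nk/\gap(G,1).
\end{equation}

For $\alpha=\{a,b\}$ with $a<b$ let $d_\alpha=e_a-e_b$, so that $\Lambda=\sum_\alpha w_\alpha d_\alpha d_\alpha^\top$. Fix $v\in V$ and $y\in\one^\perp$. For each $c\ne\sigma(v)$, exactly one flip gives $v$ the color $c$, and it has rate $w_{\{\sigma(v),c\}}$. So $L$ maps the function $y(\sigma(v))$ to $(\Lambda y)(\sigma(v))$. Since $\sigma(v)$ is uniform on $[k]$, it follows that
\begin{equation}\label{eq:upper}
\gap(G,w)\le\lambda.
\end{equation}

\subsection{Permuting the Colors}

The symmetric group $\Sym_k$ acts on functions by $(pf)(\sigma)=f(p^{-1}\circ\sigma)$. It acts on $\R^k$ and $\R^\PP$ by permuting coordinates. We call $f$ \emph{symmetric} if $pf=f$ for all $p\in\Sym_k$. In any representation of $\Sym_k$, let $\tau_\alpha$ denote the transposition of the two colors in $\alpha$, and let
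\[
A:=\sum_{\alpha\in\PP}w_\alpha(I-\tau_\alpha).
\]

\begin{theorem}[Caputo, Liggett, and Richthammer~\cite{CLR}]\label{thm:clr}
In a finite-dimensional orthogonal representation of $\Sym_k$, every vector $x$ that is orthogonal to the invariant vectors satisfies $\ip x{Ax}\ge\lambda\|x\|^2$.
\end{theorem}

The result is stated in~\cite{CLR} for the regular representation. The form above is equivalent, because the regular representation contains every irreducible one.

\subsection{Fourier Expansion and the Three-Color Inequality}

This subsection follows~\cite[Section 2]{Miz}. Fix $\alpha\in\PP$, and condition on the set $\sigma^{-1}(\alpha)$ and on the colors outside it. Each $\alpha$-cluster $C$ has two possible colorings, which we encode by a sign $\xi_C$. These signs are independent and uniform. On the resulting \emph{$\alpha$-cube} we expand
\[
f=\sum_S\widehat f_\alpha(S)\chi_S,\qquad \chi_S=\prod_{C\in S}\xi_C,
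\]
where $S$ ranges over sets of $\alpha$-clusters. The coefficients depend on the cube, and Parseval's identity reads $\|f\|^2=\E\sum_S\widehat f_\alpha(S)^2$.

Call a cluster a \emph{free tree} if it induces a tree and is disjoint from $K$. If $S$ contains a free tree, let $T_S$ be a smallest one, with ties broken by a fixed order on vertex sets. Define an operator $M_\alpha$ on each $\alpha$-cube by
\[
M_\alpha\chi_S=
\begin{cases}
\chi_S/|T_S|&\text{if $S$ contains a free tree},\\
0&\text{otherwise}.
\end{cases}
\]
This operator is self-adjoint and positive semidefinite. Let $\partial T$ denote the number of edges with exactly one endpoint in $T$. Sums involving $T_S$ run over the sets $S$ that contain a free tree.

\begin{theorem}[{Mizgerd~\cite[Lemma 2.2]{Miz}}]\label{thm:three}
Consider the uniform distribution on the proper $3$-colorings of any finite $3$-colorable graph. Define free trees and the operators $M_\alpha$ with an arbitrary set of vertices in the role of $K$. Then every real function $f$ satisfies
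\[
\Bigl\|\sum_\alpha M_\alpha f\Bigr\|^2\ge\sum_\alpha\E\sum_S\frac{|T_S|+2-\partial T_S}{2|T_S|^2}\,\widehat f_\alpha(S)^2,
\]
where $\alpha$ ranges over the three color pairs.
\end{theorem}

\section{Test Functions}\label{sec:test}

We first show what the flip dynamics gains over a global transposition of colors. We then construct the functions with which this gain will be measured.

\subsection{The Parity Bound}

Call a function \emph{$\alpha$-even} if its expansion on every $\alpha$-cube involves only nonempty sets $S$ of even size.

\begin{lemma}\label{lem:parity}
If $r$ is $\alpha$-even and $\|r\|=1$, then for every $f$,
\[
\ip f{L_\alpha f}\ge\ip f{(I-\tau_\alpha)f}+4\ip fr^2 .
\]
\end{lemma}

\begin{proof}
Flipping $C$ negates $\xi_C$, and $\tau_\alpha$ negates all signs. Thus $L_\alpha\chi_S=2|S|\chi_S$, while $(I-\tau_\alpha)\chi_S$ equals $2\chi_S$ for odd $|S|$ and $0$ for even $|S|$. The difference of the two multipliers is always nonnegative, and it is at least $4$ when $|S|$ is even and positive. So $L_\alpha-(I-\tau_\alpha)$ dominates four times the orthogonal projection onto the $\alpha$-even functions, and hence four times the projection onto $r$.
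\end{proof}

\subsection{Decomposing a Symmetric Function}

Let $M=\sum_{\alpha\in\PP}M_\alpha$. The next lemma adapts the connectivity argument of Las Vergnas and Meyniel~\cite{LVM}.

\begin{lemma}\label{lem:kernel}
If $Mf=0$, then $f$ depends only on the colors of $K$.
\end{lemma}

\begin{proof}
By positive semidefiniteness, $M_\alpha f=0$ for every $\alpha$. So $f$ is unchanged by flipping a free tree. We show by induction on $|V\setminus K|$ that such flips connect any two colorings that agree on $K$. This is trivial if $V=K$. Otherwise choose $v\notin K$, and connect the restrictions of the two colorings in $G-v$. A flip of a free tree $T$ of $G-v$, with color pair $\alpha$, lifts to the current coloring $\sigma$ of $G$ as follows.
\begin{enumerate}
\item If $\sigma(v)\notin\alpha$ or $v$ has no neighbor in $T$, then $T$ is a free tree of $G$, and we flip it.
\item Otherwise, if $v$ has only one neighbor with color in $\alpha$, then $T\cup\{v\}$ is a free tree of $G$, and we flip it.
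\item In the remaining case, two neighbors of $v$ have the color in $\alpha\setminus\{\sigma(v)\}$. At most $\Delta-1\le k-2$ colors then appear on the neighbors of $v$, so some color outside $\alpha$ is available at $v$. We give $v$ this color by a singleton flip and then flip $T$.
\end{enumerate}
After all flips have been lifted, at most one singleton flip corrects the color of $v$.
\end{proof}

\begin{lemma}\label{lem:frame}
Let $f_0\ne0$ be symmetric with $\E f_0=0$. There are functions $(r_\alpha)_{\alpha\in\PP}$ of norm $1$ with the following properties.
\begin{enumerate}
\item Each $r_\alpha$ is $\alpha$-even, and $pr_\alpha=r_{p(\alpha)}$ for all $p\in\Sym_k$.
\item The function $f_0$ is a multiple of $\sum_\alpha r_\alpha$.
\item The inner product $\ip{r_\alpha}{r_\beta}$ equals a constant $\gamma_1$ when $|\alpha\cap\beta|=1$ and a constant $\gamma_2$ when $\alpha\cap\beta=\emptyset$, where
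\begin{equation}\label{eq:gammas}
1+2(k-2)\gamma_1\ge\frac{k-\Delta}{2}
\qquad\text{and}\qquad
\gamma_2\ge0 .
\end{equation}
\end{enumerate}
When $k=3$ there are no disjoint pairs, and we set $\gamma_2=0$.
\end{lemma}

\begin{proof}
Since $K$ is a clique, $\Sym_k$ acts transitively on its proper colorings. The conditional expectation of $f_0$ given the colors of $K$ is therefore constant, and hence zero. By Lemma~\ref{lem:kernel}, $f_0\perp\ker M$. Let $\varphi$ be the unique solution of $M\varphi=f_0$ that is orthogonal to $\ker M$. We have $pM_\alpha p^{-1}=M_{p(\alpha)}$, so $M$ commutes with $\Sym_k$, and $\varphi$ is symmetric by uniqueness.

It follows that $pM_\alpha\varphi=M_{p(\alpha)}\varphi$. The functions $M_\alpha\varphi$ thus have a common norm, which is positive because they sum to $f_0$. Rescale $\varphi$ so that this norm is $1$, and set $r_\alpha=M_\alpha\varphi$. The coefficient of $\chi_\emptyset$ in $r_\alpha$ vanishes on every $\alpha$-cube. The coefficients of odd degree vanish because $\tau_\alpha r_\alpha=r_\alpha$. This proves the first two properties. It also shows that $\ip{r_\alpha}{r_\beta}$ depends only on $|\alpha\cap\beta|$.

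Suppose that $\alpha\cap\beta=\emptyset$. Condition on $\sigma^{-1}(\alpha)$, on $\sigma^{-1}(\beta)$, and on all other colors. What remains is a product of two cubes, and $M_\alpha$ and $M_\beta$ act on different factors. Hence they commute, $M_\alpha M_\beta$ is positive semidefinite, and $\gamma_2=\ip{\varphi}{M_\alpha M_\beta\varphi}\ge0$.

To bound $\gamma_1$ we sum over color triples, as in the proof of~\cite[Theorem 2.1]{Miz}. For a triple $B\subseteq[k]$, condition on $\sigma^{-1}(B)$ and on the colors outside it. The induced subgraph on $\sigma^{-1}(B)$ has a uniform proper $3$-coloring, so Theorem~\ref{thm:three} applies to $\varphi$ there. Each pair $\alpha$ lies in $k-2$ triples, and each edge of $G$ leaving an $\alpha$-cluster is counted in exactly one of them. Averaging over the conditioning and summing over $B$ gives
\begin{equation}\label{eq:triples}
\sum_B\Bigl\|\sum_{\alpha\subset B}r_\alpha\Bigr\|^2
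\ge\sum_\alpha\E\sum_S\frac{(k-2)(|T_S|+2)-\partial T_S}{2}\cdot\frac{\widehat\varphi_\alpha(S)^2}{|T_S|^2},
\end{equation}
where $\partial$ now refers to $G$. A free tree $T$ satisfies $\partial T\le\Delta|T|-2(|T|-1)$. Therefore
\[
(k-2)(|T|+2)-\partial T\ge(k-\Delta)|T|+2(k-3)\ge k-\Delta+2(k-3).
\]
Also $\E\sum_S\widehat\varphi_\alpha(S)^2/|T_S|^2=\|r_\alpha\|^2=1$. So the right side of \eqref{eq:triples} is at least $\binom k2\bigl(\frac{k-\Delta}2+k-3\bigr)$. The left side equals $\binom k3(3+6\gamma_1)=\binom k2(k-2)(1+2\gamma_1)$. Comparing the two proves \eqref{eq:gammas}.
\end{proof}

\section{Spectral Analysis}\label{sec:analysis}

We now bound the Dirichlet form on the span of the test functions. We identify an extremal value of their Gram matrix, prove an inequality for that matrix, and transfer the inequality to the dynamics.

\subsection{The Extremal Gram Matrix}

Give $\R^\PP$ the standard inner product. It is the orthogonal sum of three $\Sym_k$-invariant subspaces:
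\[
U_0=\{\text{constants}\},\qquad
U_1=\bigl\{(y_a+y_b)_{\{a,b\}}:y\in\one^\perp\bigr\},\qquad
U_2=\Bigl\{u:\sum_{\alpha\ni a}u_\alpha=0\text{ for all }a\Bigr\}.
\]
When $k=3$ we have $U_2=\{0\}$, and all terms with index $2$ below are omitted.

Let $\Gamma(x,z)$ be the matrix indexed by $\PP$ whose $(\alpha,\beta)$ entry is $1$, $x$, or $z$ according as $|\alpha\cap\beta|$ is $2$, $1$, or $0$. The matrix indicating $|\alpha\cap\beta|=1$ acts on $U_0,U_1,U_2$ as the scalars $2(k-2)$, $k-4$, and $-2$. The all-ones matrix vanishes on $U_1\oplus U_2$. Hence $\Gamma(x,z)$ acts on $U_i$ as the scalar $g_i(x,z)$, where
\begin{equation}\label{eq:g}
\begin{aligned}
g_0(x,z)&=1+2(k-2)x+\tbinom{k-2}2z,\\
g_1(x,z)&=1+(k-4)x-(k-3)z,\\
g_2(x,z)&=1-2x+z.
\end{aligned}
\end{equation}
Define
\[
D:=\max\Bigl\{\Delta,\frac k2\Bigr\},\qquad
g:=\frac{k-D}{2}\in\Bigl(0,\frac k4\Bigr],\qquad
\gamma:=\frac{g-1}{2(k-2)},\qquad
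\Gamma^*:=\Gamma(\gamma,0).
\]
Then $1-4\gamma=D/(k-2)$. The eigenvalues $g_i^*=g_i(\gamma,0)$ of $\Gamma^*$ are
\[
g_0^*=g,\qquad g_1^*=\frac{k+(k-4)g}{2(k-2)},\qquad g_2^*=\frac{k-1-g}{k-2},
\]
and they are positive. The following lemma is the sense in which $\Gamma^*$ is extremal.

\begin{lemma}\label{lem:ratios}
Let $\gamma_1,\gamma_2$ satisfy \eqref{eq:gammas}, and put $t_i=g_i(\gamma_1,\gamma_2)/g_i^*$. Then $t_0\ge\max\{1,t_1,t_2\}$.
\end{lemma}

\begin{proof}
Since $g\le(k-\Delta)/2$, we have $\delta:=\gamma_1-\gamma\ge0$. By \eqref{eq:g},
\[
t_0-1=\frac{2(k-2)\delta+\binom{k-2}2\gamma_2}{g}\ge0,\qquad
t_1-1\le\frac{(k-4)\delta}{g_1^*},\qquad
t_2-1\le\frac{\gamma_2}{g_2^*}.
\]
The inequality $2(k-2)g_1^*\ge(k-4)g$ gives $t_0\ge t_1$. For $k\ge4$ we have $3g\le3k/4\le k-1$, and so
\[
\tbinom{k-2}2g_2^*=\frac{(k-3)(k-1-g)}2\ge\frac{k-1-g}{2}\ge g.
\]
This gives $t_0\ge t_2$.
\end{proof}

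\subsection{An Inequality on Color Pairs}

The next lemma is the only place where the quantity $\rho_\theta$ enters.

\begin{lemma}\label{lem:matrix}
Let $0<\theta\le\lambda$, and suppose that $k\ge(1+\rho_\theta(w))D$. Then every $u=u_0+u_1+u_2$ with $u_i\in U_i$ satisfies
\begin{equation}\label{eq:matrix}
4\sum_{\alpha\in\PP}w_\alpha u_\alpha^2+\sum_{i=0}^2\frac{\ip{u_i}{(A-\theta I)u_i}}{g_i^*}\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $W$ be the diagonal matrix with entries $w_\alpha$, and let $N=A+4\Gamma^*W$. The matrix $A$ preserves each $U_i$, so it commutes with $\Gamma^*$. Hence $(\Gamma^*)^{-1}N$ is symmetric, which means that $N$ is self-adjoint for the inner product $\ip{u}{(\Gamma^*)^{-1}u'}$. The left side of \eqref{eq:matrix} is $\ip u{(\Gamma^*)^{-1}(N-\theta I)u}$. It therefore suffices to show that every eigenvalue $\mu$ of $N$ is at least $\theta$.

We first change coordinates. To a symmetric operator $Z$ on $\one^\perp$ associate the vector $u_\beta=d_\beta^\top Zd_\beta$. By polarization, $u$ determines the bilinear form of $Z$ on the basis $(e_a-e_k)_{a<k}$. Both spaces have dimension $\binom k2$, so this correspondence is a linear bijection.

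On $\one^\perp$ the transposition $\tau_\alpha$ is $I-d_\alpha d_\alpha^\top$. Thus $(I-\tau_\alpha)u$ corresponds to
\[
Z-\tau_\alpha Z\tau_\alpha=d_\alpha d_\alpha^\top Z+Zd_\alpha d_\alpha^\top-u_\alpha\,d_\alpha d_\alpha^\top .
\]
Column $\alpha$ of $4\Gamma^*$ corresponds to $d_\alpha d_\alpha^\top-(1-4\gamma)s_\alpha s_\alpha^\top$. Indeed, $(d_\beta^\top d_\alpha)^2-(1-4\gamma)(d_\beta^\top s_\alpha)^2$ equals $4$, $4\gamma$, or $0$ according as $|\alpha\cap\beta|$ is $2$, $1$, or $0$. In $Nu$ this column has coefficient $w_\alpha u_\alpha$, so the terms $u_\alpha d_\alpha d_\alpha^\top$ cancel. The equation $Nu=\mu u$ becomes
\begin{equation}\label{eq:eigen}
\mu Z=\Lambda Z+Z\Lambda-\frac{D}{k-2}\sum_\alpha w_\alpha\,(d_\alpha^\top Zd_\alpha)\,s_\alpha s_\alpha^\top .
\end{equation}

We now choose the weight for the trace norm. On $\one^\perp$ let
\[
Y:=\Lambda(2\Lambda-\theta I)^{-1}=\tfrac12\bigl(I+\theta(2\Lambda-\theta I)^{-1}\bigr).
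\]
This operator is positive definite and commutes with $\Lambda$. Since $|s_\alpha|^2=2(k-2)/k$, every $\alpha$ with $w_\alpha>0$ satisfies
\begin{equation}\label{eq:sYs}
\frac D{k-2}\,s_\alpha^\top Ys_\alpha\le\frac Dk\bigl(1+\rho_\theta(w)\bigr)\le1 .
\end{equation}

Let $Z\ne0$ solve \eqref{eq:eigen}, and put $X=Y^{1/2}ZY^{1/2}$. Let $|X|$ and $J$ be obtained from $X$ by replacing each eigenvalue by its absolute value and by its sign, respectively. Then $JX=XJ=|X|$, and
\[
|d_\alpha^\top Zd_\alpha|\le d_\alpha^\top Y^{-1/2}|X|Y^{-1/2}d_\alpha,
\qquad
|s_\alpha^\top Y^{1/2}JY^{1/2}s_\alpha|\le s_\alpha^\top Ys_\alpha .
\]
Multiply \eqref{eq:eigen} by $Y^{1/2}JY^{1/2}$ and take the trace. These two bounds and \eqref{eq:sYs} give
\begin{align*}
\mu\tr|X|
&\ge2\tr(\Lambda|X|)-\sum_\alpha w_\alpha\,d_\alpha^\top Y^{-1/2}|X|Y^{-1/2}d_\alpha\\
&=\tr\bigl((2\Lambda-\Lambda Y^{-1})|X|\bigr)=\theta\tr|X| .
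\end{align*}
As $\tr|X|>0$, we conclude that $\mu\ge\theta$.
\end{proof}

\subsection{The Spectral Gap}

We can now prove the general form of our lower bound. The case $G=K=K_k$ and $\Delta=0$ is Aldous' identity, which the proof uses as an input.

\begin{theorem}\label{thm:general}
Assume \eqref{eq:setting}. If $0<\theta\le\lambda$ and $k\ge(1+\rho_\theta(w))\Delta$, then $\gap(G,w)\ge\theta$.
\end{theorem}

\begin{proof}
Let $\E f=0$, and let $f_0=\frac1{k!}\sum_ppf$ be the orthogonal projection of $f$ onto the symmetric functions. If $f_0=0$, then $\ip f{Lf}\ge\ip f{Af}\ge\lambda\|f\|^2$, by the comparison of multipliers in Lemma~\ref{lem:parity} and by Theorem~\ref{thm:clr}. So assume $f_0\ne0$. Take the functions $r_\alpha$ of Lemma~\ref{lem:frame}, and write $g_i=g_i(\gamma_1,\gamma_2)$. These numbers are nonnegative, since $\Gamma(\gamma_1,\gamma_2)$ is a Gram matrix.

Decompose $f=f'+f''$, where $f'=\sum_\alpha c_\alpha r_\alpha$ and $f''$ is orthogonal to every $r_\alpha$. The span of the $r_\alpha$ is $\Sym_k$-invariant, so the projection onto it commutes with $A$ and with averaging over $\Sym_k$. The span contains $f_0$, so the average of $f''$ over $\Sym_k$ is zero. Theorem~\ref{thm:clr} gives $\ip{f''}{(A-\theta I)f''}\ge0$. Put
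\[
u_\alpha=\ip f{r_\alpha},\qquad Q=4\sum_\alpha w_\alpha u_\alpha^2\ge0 .
\]
By Lemma~\ref{lem:parity},
\begin{equation}\label{eq:reduce}
\ip f{(L-\theta I)f}\ge Q+\ip{f}{(A-\theta I)f}\ge Q+\ip{f'}{(A-\theta I)f'} .
\end{equation}

Write $c=c_0+c_1+c_2$ with $c_i\in U_i$, and let $q_i=g_i\ip{c_i}{(A-\theta I)c_i}$. The map $c\mapsto\sum_\alpha c_\alpha r_\alpha$ commutes with $\Sym_k$, and hence with $A$. Therefore
\[
\ip{f'}{(A-\theta I)f'}=\ip{c}{\Gamma(\gamma_1,\gamma_2)(A-\theta I)c}=q_0+q_1+q_2 .
\]
The invariant vectors of $\R^\PP$ are the constants, so $q_1,q_2\ge0$ by Theorem~\ref{thm:clr}.

Since $\rho_\theta(w)\le1$, the hypothesis implies $k\ge(1+\rho_\theta(w))D$. We may therefore apply Lemma~\ref{lem:matrix} to $u=\Gamma(\gamma_1,\gamma_2)c=\sum_ig_ic_i$. It gives $Q+\sum_it_iq_i\ge0$, where $t_i=g_i/g_i^*$. By Lemma~\ref{lem:ratios} and the nonnegativity of $Q$, $q_1$, and $q_2$,
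\[
t_0\,(Q+q_0+q_1+q_2)\ge Q+t_0q_0+t_1q_1+t_2q_2\ge0 .
\]
So the right side of \eqref{eq:reduce} is nonnegative, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aldous}]
The upper bound is \eqref{eq:upper}. For the lower bounds we apply Theorem~\ref{thm:general} with $K=\emptyset$. The choice $\theta=\lambda$ gives equality when $k\ge(1+\rho_\lambda(w))\Delta$, and by \eqref{eq:rho} this covers all $k\ge2\Delta$. For $k<2\Delta$ choose $\theta=2(k-\Delta)\lambda/k$. Then $\rho_\theta(w)\le\theta/(2\lambda-\theta)=(k-\Delta)/\Delta$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
With $w\equiv1$, Theorem~\ref{thm:aldous} reads $\min\{k,2(k-\Delta)\}\le\gap(G,1)\le k$. By \eqref{eq:trel}, this gives the bounds that hold for every graph. The two examples are supplied by Lemma~\ref{lem:examples} below.
\end{proof}

\begin{remark}\label{rem:unique}
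Suppose that $P_j<1$ and that some coloring of $G$ has a cluster of size $j$, as happens when $G$ is a path on $j$ vertices. Let $v$ lie in that cluster, and let $y\in\one^\perp$ have distinct entries. The function $y(\sigma(v))$ has Rayleigh quotient $1/n$ for the uniform flip dynamics. Its quotient is strictly smaller for the parameters $(P_j)$, so $\Trel>n$. In particular, no setting with flips of bounded size attains $\Trel=n$ on all graphs.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:cycle}}

\begin{proof}
The eigenvalues of $\Lambda$ are $4\sin^2(\pi j/k)$ for $1\le j\le k-1$, with the Fourier vectors as eigenvectors. Thus $\lambda=4\sin^2(\pi/k)\le4\pi^2/k^2$. For $\alpha=\{a,a+1\}$, the $j$th Fourier coefficient of $s_\alpha$ has squared modulus $4\cos^2(\pi j/k)/k$. Hence
\[
s_\alpha^\top\Lambda^{-1}s_\alpha=\frac1k\sum_{j=1}^{k-1}\cot^2\frac{\pi j}k=\frac{(k-1)(k-2)}{3k}=\frac{k-1}6\,|s_\alpha|^2 .
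\]
Since $2\Lambda-\lambda I\succeq\Lambda$, we obtain $\rho_\lambda(w)\le\lambda(k-1)/6<7/k$. So $(1+\rho_\lambda(w))\Delta<\Delta+7\le k$, and Theorem~\ref{thm:aldous} applies.
\end{proof}

\section{Fewer than \texorpdfstring{$2\Delta$}{2 Delta} Colors}\label{sec:sharp}

The obstruction below $2\Delta$ comes from nonadjacent vertices with the same neighbors. Once two such vertices share a color, they can be separated only by a color that is absent from their neighborhood.

\begin{lemma}\label{lem:examples}
Let $\Delta\ge2$ and $\Delta<k<2\Delta$. There are graphs $G_1,G_2$ of maximum degree at most $\Delta$ with $\gap(G_1,1)\le2(k-\Delta+1)$ and $\gap(G_2,1)<k$.
\end{lemma}

\begin{proof}
We use blocks of three kinds: a single vertex, a \emph{pair} of nonadjacent vertices, and a \emph{triple} consisting of an edge and an isolated vertex. Form a graph on $n$ vertices from disjoint blocks by adding all edges between different blocks. Let $m_i\in\{0,1,2\}$ be the number of nonadjacent pairs in block $i$. Let $x_i\in\{0,1\}$ indicate that block $i$ has two vertices of the same color, and write $|x|=\sum_ix_i$. The number of colorings with a given vector $x$ is
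\begin{equation}\label{eq:count}
k(k-1)\cdots(k-n+|x|+1)\prod_{i:\,x_i=1}m_i .
\end{equation}

If $\sigma^{-1}(\alpha)$ meets two blocks, then it is a single cluster, and flipping it does not change $x$. Every other flip affects only one block. When $x_i=0$, exactly $2m_i$ flips set $x_i=1$: for each nonadjacent pair in the block, either vertex can take the color of the other. By reversibility, every function $F$ of $x$ satisfies
\begin{equation}\label{eq:lumped}
\ip F{LF}=\sum_i2m_i\,\E\Bigl[(1-x_i)\bigl(F(x+e_i)-F(x)\bigr)^2\Bigr].
\end{equation}

Let $G_1$ consist of one pair, numbered first, and $\Delta-1$ single vertices. Take $F=x_1$. By \eqref{eq:count}, $\Prb(x_1=1)=1/(k-\Delta+1)$. By \eqref{eq:lumped}, the Rayleigh quotient of $F$ is $2/\Prb(x_1=1)=2(k-\Delta+1)$.

Let $G_2$ have $n=\Delta+2$ vertices, divided into pairs and, if $\Delta$ is odd, one triple. Every vertex has a non-neighbor, so all degrees are at most $\Delta$. Put $h=k-\Delta$, so that $1\le h\le\Delta-1$.

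First suppose that $\Delta\ne3$. We may then take blocks $1$ and $2$ to be pairs, and $\sum_{i\ge3}m_i\le(\Delta-1)/2$. Let $F=x_1-x_2$, and write $p_{ab}=\Prb(x_1=a,\,x_2=b)$. By symmetry, $\Var(F)=2p_{01}$ and $\ip F{LF}=4(p_{00}+p_{01})$. Let $j=\sum_{i\ge3}x_i$. Formula \eqref{eq:count} gives
\[
p_{00}/p_{01}=h-1+\E[\,j\mid x_1=0,\,x_2=1\,].
\]
For $i\ge3$, condition on all coordinates other than $x_i$, with $x_2=1$. By \eqref{eq:count}, the odds of $x_i=1$ are at most $m_i/h$, so its probability is at most $m_i/(h+1)$. Therefore
\[
\gap(G_2,1)\le2h+2\,\E[\,j\mid x_1=0,\,x_2=1\,]\le2h+\frac{\Delta-1}{h+1}<h+\Delta=k .
\]
The strict inequality holds because $(\Delta-h)(h+1)=\Delta+h(\Delta-h-1)\ge\Delta$.

Finally suppose that $\Delta=3$, with block $1$ a pair and block $2$ a triple. Let $F$ take the values $0,4,-2,1$ at $x=00,10,01,11$. Then $\ip F{LF}=48p_{00}+36p_{10}+18p_{01}$, and \eqref{eq:count} gives the following values.
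\[
\begin{array}{c|c|c|c}
k&(p_{00},p_{10},p_{01},p_{11})&\ip F{LF}&\Var(F)\\ \hline
4&(0,1,2,2)/5&72/5&126/25\\
5&(1,1,2,1)/5&24&124/25
\end{array}
\]
In both rows $\ip F{LF}<k\Var(F)$.
\end{proof}

Adding further components to $G_1$ or $G_2$ leaves these Rayleigh quotients unchanged, so there are examples of every larger order.

\section{Conclusions}

Our results concern the spectral gap, and they do not determine the mixing time. For fixed $\Delta$ and $k\ge2\Delta$, the uniform flip dynamics has $n(k-1)$ additive eigenfunctions at the bottom of its spectrum, as it does on an edgeless graph. This suggests cutoff at $\frac12n\log n$ steps on every graph of maximum degree $\Delta$, which we leave open.

Two questions remain below $2\Delta$. The examples of Section~\ref{sec:sharp} rely on vertices with many common neighbors. Does $\Trel=n$ hold for all $k>\Delta$ on graphs of large girth? Also, the condition $k\ge(1+\rho_\lambda(w))\Delta$ is sharp for equal rates, but we do not know the exact threshold for other rates, even for the cyclic rates of Corollary~\ref{cor:cycle}.

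\end{document}
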